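# Individual restrictions of the right-hand side for nonconvex semi-infinite programs: competing with the best restriction function

Claude

*Autonomous unpublished manuscript*

**Abstract** Discretization methods obtain feasible points of semi-infinite programs (SIPs) by restricting all discretized constraints by one common amount. We let the restriction depend on the discretization point. The ideal restriction is then the slack function of an unknown solution, and we give an algorithm that competes with it. For continuous data on compact sets and an objective target attained by an SIP-Slater point, the algorithm finds a feasible point meeting the target with at most $K(2N+1)$ discretization points and proportionally many approximate NLP solutions. Here $N$ is the worst-case number of points needed when the slack function of that Slater point, divided by a logarithmic factor, is supplied in advance. The number $K$ measures nonconvexity at an explicit accuracy. It is always finite, and for piecewise convex problems it is at most the number of pieces, which need not be known. For smooth lower-level problems on a box of fixed dimension, the bound is optimal among deterministic black-box algorithms up to polylogarithmic factors. On a family of linear SIPs with $n_y$ parameters and a growing number of variables, polylogarithmically many points give an $\varepsilon$-optimal solution, whereas the established subproblems, solved exactly, need $\Omega(\varepsilon^{-n_y/2})$ points under every restriction schedule.

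**Keywords** SIP · Nonconvex · Feasible point method · Adaptive discretization · Complexity

## 1 Introduction

A semi-infinite program imposes one constraint for every element of a parameter set:

$$f^*=\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le 0\quad\forall y\in\mathcal Y,\qquad \mathcal X\subset\mathbb R^{n_x},\ \mathcal Y\subset\mathbb R^{n_y}.\tag{SIP}$$

Blankenship and Falk [3] replace $\mathcal Y$ by a growing finite set, which yields lower bounds. Feasible points can be obtained by overestimating $g$, as done by Bhattacharjee et al. [2] and by Floudas and Stein [10]. Mitsos [13] instead restricts the right-hand side of the discretized constraints, which requires only continuity and a Slater point. Tsoukalas and Rustem [17] search over objective targets. Djelassi and Mitsos [6] combine the last two methods to adapt the restriction and avoid a dense population of the discretization.

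Their analysis gives finite termination but does not bound the number of points. They infer from experiments that the difficulty of an SIP is governed by that of its subproblems. They also consider a dedicated restriction for each semi-infinite constraint, but set it aside because their version need not produce a feasible point finitely [6, Sect. 5].

The standard bounds for nonconvex problems come from uniform packing and have the form $\varepsilon^{-n_x}$ or $\varepsilon^{-n_y}$; see Mutapcic and Boyd [14] and Turan et al. [18]. For convex problems, cutting-plane methods need about $n_x\log(1/\varepsilon)$ separation steps [19], and Oustry and Cerulli [16] obtain sublinear rates for strongly convex objectives. Flinth et al. [9] obtain logarithmically many points for the dual of total variation minimization, under uniqueness and nondegeneracy assumptions and after an initial phase of unspecified length.

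Here, we give every discretization point its own restriction and prove the following.

1. For a given target, one algorithm matches the guarantee of every admissible restriction function. It loses a logarithmic factor in the restriction and a nonconvexity factor $K$ in the count (Theorem 1). It uses no Lipschitz constants, overestimators, or decomposition of $\mathcal X$.
2. If $\mathcal Y$ is a box and $g$ is smooth in $y$, the count is at most $K$ times the covering complexity of a *single* lower-level problem, up to polylogarithmic factors (Corollary 1). There is no other dependence on $n_x$. This is a rigorous form of the inference in [6] for upper bounding.
3. For convex problems, the same iteration also certifies optimality (Theorem 2).
4. Both factors in item 2 are necessary for deterministic black-box algorithms, up to logarithms (Theorem 3). Exact solutions of the established subproblems cannot attain this bound, even on linear problems (Proposition 1).

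The algorithm borrows logarithmic barriers from interior cutting-plane methods [12] and exponential weights from online prediction [4]. Lowering individual bounds against a potential is reminiscent of Chubanov's rescaling [5]. The main new step merges competing vectors of restrictions by harmonic means, which keeps their number at most $K$ without losing the history that the analysis needs.

Section 2 contains definitions and assumptions. Section 3 compares shared and individual restrictions. Section 4 states and analyzes the algorithm. Section 5 gives generalizations, Sect. 6 proves lower bounds, and Sect. 7 concludes.

## 2 Definitions and assumptions

### 2.1 Definitions

We write $s(x,y)=-g(x,y)$ for the *slack*. A point $x$ is SIP-feasible if $s(x,\cdot)\ge0$, and an SIP-Slater point if $s(x,\cdot)>0$. It is $\varepsilon$-optimal if it is SIP-feasible and $f(x)\le f^*+\varepsilon$. For a target $t\le\infty$, let $\mathcal X_t=\{x\in\mathcal X: f(x)\le t\}$. Throughout, $\theta\in(0,1/2]$ is the smallest restriction in use, and

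$$\Lambda=8+2\ln(1/\theta).$$

**Definition 1** (*Lower-level program and cuts*) The lower-level program is

$$g^*(x)=\max_{y\in\mathcal Y}g(x,y).\tag{LLP}$$

Its solution to tolerance $\theta/4$ consists of $\bar y\in\mathcal Y$ and a bound $g^+$ with $g^*(x)\le g^+\le g(x,\bar y)+\theta/4$. A pair $(x,y)$ is a *cut* if

$$g(x,y)\ge g^*(x)-\theta/4\quad\text{and}\quad g(x,y)>-\theta/4 .$$

Cuts are exactly the pairs that can result from a solution with $g^+>0$.

**Definition 2** (*Chains*) Let $e:\mathcal Y\to[\theta,\infty)$ be a *restriction function*. An *$e$-chain* is a sequence of cuts $(x^k,y^k)$ with $x^k\in\mathcal X_t$ and

$$g(x^l,y^k)\le-e(y^k)\quad\text{for all }k<l.$$

The largest length of an $e$-chain is denoted by $N_t(e)$.

Chains are a quantitative version of the semi-ladders in [7]. The number $N_t(e)$ is nondecreasing in $t$ and nonincreasing in $e$.

**Definition 3** (*Nonconvexity*) Let $\delta\ge0$ and $x,x'\in\mathcal X_t$. The point $x'$ is *$\delta$-visible* from $x$ if for every $\alpha\in[0,1]$ some $x^\alpha\in\mathcal X_t$ satisfies

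$$g(x^\alpha,y)\le(1-\alpha)g(x,y)+\alpha g(x',y)+\alpha\delta\quad\forall y\in\mathcal Y.$$

We denote by $K_t(\delta)$ the largest length of a sequence in $\mathcal X_t$ in which no point is $\delta$-visible from an earlier one.

This combines Fan's convexlike functions [8] with Valentine's way of measuring nonconvexity [20].

### 2.2 Assumptions

**Assumption 1** (*Data*) The sets $\mathcal X$ and $\mathcal Y$ are nonempty and compact, $f$ and $g$ are continuous, and $g$ is scaled so that $|g|\le1$.

**Assumption 2** (*Solution of NLPs*) A finite nonlinear program (NLP) is either recognized as infeasible or solved globally to any prescribed absolute tolerance. The solver returns a feasible point and a valid bound on the optimal value, and the objective value of the point is within the tolerance of the bound.

Apart from the scaling, these are Assumptions 1, 2, and 4 of [6]. They hold throughout.

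*Remark 1* In a chain, $g(x^l,y^l)-g(x^l,y^k)>3\theta/4$ for $k<l$. Hence $N_t(e)<\infty$ by uniform continuity and compactness. Likewise $K_t(\delta)<\infty$ for $\delta>0$, since $x^\alpha=x$ works whenever $|g(x,\cdot)-g(x',\cdot)|\le\delta$.

*Remark 2* If $\mathcal X$ is a union of $K$ convex sets on each of which $f$ and all $g(\cdot,y)$ are convex, then $K_t(\delta)\le K$ for all $\delta\ge0$. This includes mixed-integer convex and disjunctive problems. The bound survives any change of variables, known or not.

Next, let $x=(x',z)$ range over a product set whose first factor is convex. Let $f$ be a convex function of $x'$, and let $g$ be convex in $x'$ and uniformly Lipschitz in $z\in\mathbb R^d$. Interpolating $x'$ while keeping $z$ fixed gives $K_t(\delta)=O(\delta^{-d})$.

## 3 Restriction of the right-hand side

### 3.1 Review of subproblems in [6]

For a finite set $\mathcal Y^D\subset\mathcal Y$, the upper bounding problem is

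$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad g(x,y)\le-\varepsilon^g\quad\forall y\in\mathcal Y^D.\tag{UBD}$$

The lower bounding problem (LBD) is the case $\varepsilon^g=0$. The restriction problem (RES) minimizes $\max_{y\in\mathcal Y^D}g(x,y)$ over $\mathcal X_t$. The oracle problem (ORA) minimizes the maximum of this quantity and $f(x)-t$ over $\mathcal X$.

Call $x$ *dominated* if some $x'\in\mathcal X$ has strictly smaller values of both $f$ and $\max_{y\in\mathcal Y^D}g(\cdot,y)$. A dominated point is optimal in none of the four problems, whatever $\varepsilon^g$ and $t$ are.

### 3.2 Benchmark problem

Let $\beta(y)=\max\{0,1-\|y\|^2\}^2$ and $\mathcal Y=[0,1]^{n_y}$. For an integer $m\ge3$, put $k=m^{n_y}$ and $\varepsilon=(2m)^{-2}$. Divide $[1/2,1]^{n_y}$ into $k$ equal cubes with centers $c_j$, and let $\beta_j(y)=\beta(4m(y-c_j))$. Consider the linear SIP in $x=(\xi,z,v,q_1,\dots,q_k)$ with

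$$\begin{aligned}
\mathcal X&=\Big\{|\xi|\le1,\ \ z,v\in[0,1],\ \ 0\le q_j\le1-z,\ \ \textstyle\sum_jq_j\ge(1-z)k/2\Big\},\\
f(x)&=\xi+\varepsilon z-v/2,\\
g(x,y)&=-\xi-z\|y\|^2+v\beta(2y)+16\varepsilon\textstyle\sum_jq_j\beta_j(y).
\end{aligned}\tag{SR}$$

The gradient $\nabla_yg$ is bounded and Lipschitz in $y$, uniformly in $x$ and $m$. Division of $g$ by $n_y+2$ gives $|g|\le1$ and does not affect domination.

Feasibility at $y=0$ gives $\xi\ge v$, so $f^*\ge0$. The point $(0,1,0,0)$ shows that $f^*\le\varepsilon$. The point $x^S=(\varepsilon,1,0,0)$ is $2\varepsilon$-optimal and has slack $\varepsilon+\|y\|^2$.

**Proposition 1** *If $0\in\mathcal Y^D$ and $|\mathcal Y^D|\le k/2$, then every SIP-feasible point $x$ of (SR) with $f(x)<8\varepsilon$ is dominated.*

*Proof* If $z=v=0$, then some $q_j\ge1/2$, and feasibility at $c_j$ gives $f(x)=\xi\ge8\varepsilon$. Hence $z>0$ or $v>0$, and we can choose $\xi'$ with $0\le\xi-v<\xi'<f(x)<1$.

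Let $q_j'=1$ if $\beta_j$ vanishes on $\mathcal Y^D$, and $q'_j=0$ otherwise. At least $k/2$ entries equal one, so $x'=(\xi',0,0,q')\in\mathcal X$. We have $f(x')=\xi'<f(x)$ and $g(x',y)=-\xi'<g(x,0)$ for all $y\in\mathcal Y^D$. ∎

With an empty discretization, minimizing $f$ gives $(\xi,z,v)=(-1,0,1)$, and the unique solution of (LLP) is $y=0$. Suppose the algorithms in [6, 13, 17] start from empty discretizations and the solver returns exact solutions. They then need more than $k/2=2^{-n_y-1}\varepsilon^{-n_y/2}$ points to find a $2\varepsilon$-optimal point. This holds for every schedule of restrictions and targets, and for every choice of the points after the first.

### 3.3 Restriction functions

Suppose a function $e$ with $\theta\le e\le s(x^S,\cdot)$ for some $x^S\in\mathcal X_t$ were supplied in advance. One could then repeatedly choose any $x\in\mathcal X_t$ with $g(x,y)\le-e(y)$ on $\mathcal Y^D$, solve (LLP), and add its solution to $\mathcal Y^D$ until feasibility is confirmed. Such an $x$ always exists, because $x^S$ qualifies. The number of added points, in the worst case over these choices, is exactly $N_t(e)$.

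By monotonicity, the best of these *admissible* functions are the slack functions themselves. Their advantage is that they are small only near the active parameters of $x^S$.

**Assumption 3** (*Smooth lower level; used only where stated*) We have $\mathcal Y=[0,1]^{n_y}$, and for some $M\ge1$ and all $x\in\mathcal X$, the gradient $\nabla_yg(x,\cdot)$ is bounded by $M$ and $M$-Lipschitz.

For an SIP-Slater point $x$, let $I_i(x)$ be the least number of closed balls of radius $2^{-i/2}$ that cover $\{y\in\mathcal Y:s(x,y)\le2^{-i}\}$, and put

$$I(x)=\sum_{i\ge0}I_i(x).$$

This is the usual covering estimate for the number of branch-and-bound nodes that verify feasibility of $x$ with second-order bounds. Bachoc et al. [1] study the first-order analogue.

**Proposition 2** *Under Assumption 3, let $s(x^S,\cdot)\ge8\Lambda\theta$ and $e=s(x^S,\cdot)/(8\Lambda)$. Then $N_\infty(e)\le C\Lambda^{n_y}I(x^S)$, where $C$ depends only on $n_y$ and $M$.*

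*Proof* Let $\omega=\theta/(4M\sqrt{n_y})$. Divide each coordinate interval at $1/2$ and at the points $2^j\omega$ and $1-2^j\omega$ with $j\ge0$ and $2^j\omega<1/2$. This gives $O(\Lambda)$ intervals per coordinate. If $y,y'$ lie in one cell of this grid, then $2y-y'$ is within $\omega\sqrt{n_y}$ of $\mathcal Y$.

Let $y=y^l$ and $y'=y^k$, $k<l$, be points of an $e$-chain in one cell. Put $d=\|y-y'\|$ and $\gamma=\nabla_yg(x^l,y)$. Let $z$ be the projection of $2y-y'$ onto $\mathcal Y$, so that $\|z-y\|\le d$. Since $(x^l,y)$ is a cut,

$$\theta/4\ge g(x^l,z)-g(x^l,y)\ge \gamma^T(y-y')-\theta/4-Md^2/2 .$$

Consequently,

$$e(y')-\theta/4<g(x^l,y)-g(x^l,y')\le \gamma^T(y-y')+Md^2/2\le\theta/2+Md^2 .$$

As $e\ge\theta$, it follows that $Md^2>e(y')/4$.

Now consider the chain points with $2^{-i-1}<s(x^S,y)\le2^{-i}$. Refine the grid by a uniform grid of width $(2^{-i}/(64\Lambda Mn_y))^{1/2}$. Each refined cell contains at most one of these points. A ball of radius $2^{-i/2}$ meets $O(\Lambda^{n_y})$ refined cells. Summing over the covering balls and over $i$ proves the claim. ∎

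## 4 Algorithm with individual restrictions

### 4.1 Adapted restriction problem

Fix $t$ with $\mathcal X_t\ne\emptyset$. The algorithm works in rounds $r=1,2,\dots$. Each iterate whose feasibility is not confirmed creates a *record* $a$, which contains a cut $(x^a,y^a)$. Let $\mathcal A_r$ be the set of records of round $r$, and let $\mathcal A_0$ consist of one empty record.

During round $r$, the discretization is indexed by $\mathcal J=\mathcal A_1\cup\dots\cup\mathcal A_{r-1}$, and we write $\mathbf s(x)=(s(x,y^a))_{a\in\mathcal J}$. Every $b\in\mathcal A_{r-1}$ carries restrictions $\eta^b_a\in[\theta,1]$ and weights $w^b_a\ge0$ for $a\in\mathcal J$, with $\sum_aw^b_a=r-1$.

A restriction $\eta$ is enforced softly through

$$\ell(s,\eta)=\min_{p\in[\theta,\eta]}\Big(\ln p+\frac sp-1\Big),\qquad s\in\mathbb R.$$

The minimizer is $\pi(s,\eta)=\max\{\theta,\min\{s,\eta\}\}$. Thus $\ell(\cdot,\eta)$ is the logarithm on $[\theta,\eta]$, continued linearly, and its derivative is $1/\pi(s,\eta)$. With $\kappa=1+\ln|\mathcal A_{r-1}|$, define for $\mathbf s\in\mathbb R^{\mathcal J}$

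$$\psi_b(\mathbf s)=\sum_{a\in\mathcal J}w^b_a\,\ell(s_a,\eta^b_a),\qquad
\Psi(\mathbf s)=-\frac1\kappa\ln\sum_{b\in\mathcal A_{r-1}}\exp(-\kappa\psi_b(\mathbf s)).$$

Then

$$\min_b\psi_b-1\le\Psi\le\min_b\psi_b.\tag{1}$$

For a record $c$ of the current round, let $T_c$ be the first-order Taylor polynomial of $\Psi$ at $\mathbf s(x^c)$. Put

$$V(\mathbf s)=3r-2-\Psi(\mathbf s),\qquad U(\mathbf s)=\min\Big\{1,\ \min_{c\in\mathcal A_r}T_c(\mathbf s)-(3r-2)\Big\},$$

where $\mathcal A_r$ contains the records created so far, and $U=1$ if there are none. The subproblem is

$$\max_{x\in\mathcal X}\ \rho(x)=\frac{U(\mathbf s(x))}{V(\mathbf s(x))}\quad\text{s.t.}\quad f(x)\le t.\tag{IRES}$$

This is an NLP in $x$ alone, and it evaluates $g$ only on the discretization. The denominator favors large slacks. The numerator excludes points that an earlier iterate of the round already accounts for.

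A new record $c$ is computed from $\mathbf s=\mathbf s(x^c)$. For $b\in\mathcal A_{r-1}$ and $a\in\mathcal J$, set

$$\lambda^c_b=\frac{\exp(-\kappa\psi_b(\mathbf s))}{\sum_{b'}\exp(-\kappa\psi_{b'}(\mathbf s))},\qquad
w^c_a=\sum_b\lambda^c_bw^b_a,\qquad
\frac{w^c_a}{\eta^c_a}=\sum_b\frac{\lambda^c_b\,w^b_a}{\pi(s_a,\eta^b_a)}.\tag{2}$$

For records of the same round, set $w^c_c=1$, $w^c_{c'}=0$ if $c'\ne c$, and $\eta^c_{c'}=1$ for all $c'$.

In words, each old restriction is lowered to the current slack where necessary, and the results are merged by a weighted harmonic mean. By induction, $w^c_a>0$ for $a\in\mathcal J$, the weights of $c$ sum to $r$, and $\eta^c_a\in[\theta,1]$. Moreover,

$$\eta^c_a\le\max\{\theta,s(x^c,y^a)\},\qquad \frac{\partial\Psi}{\partial s_a}(\mathbf s(x^c))=\frac{w_a^c}{\eta_a^c}\qquad(a\in\mathcal J).\tag{3}$$

### 4.2 Algorithm statement

**Algorithm 1** The inputs are the target $t$ and $\theta\in(0,1/2]$.

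1. Set $r\leftarrow1$.
2. Set $\mathcal A_r\leftarrow\emptyset$ and $D\leftarrow4r/\theta$. Form $\kappa$ and $\Psi$ from $\mathcal A_{r-1}$.
3. Solve (IRES) to tolerance $1/(5\kappa D^5)$ to obtain $\bar x$ and an upper bound $\rho^+$.
4. If $\rho^+<1/D$, the round is complete: set $r\leftarrow r+1$ and go to Line 2.
5. Solve (LLP) for $\bar x$ to tolerance $\theta/4$ to obtain $\bar y$ and $g^+$.
6. If $g^+\le0$, return $\bar x$.
7. Add a record $c$ with $(x^c,y^c)=(\bar x,\bar y)$ and the data (2) to $\mathcal A_r$. Go to Line 3.

### 4.3 Finite termination and number of points

Lemma 1 shows that a potential grows at most linearly and that the algorithm is well defined. Lemma 2 bounds the length of a round. Lemma 3 finds a long chain among the records, which bounds the number of rounds.

**Lemma 1** *At the start of round $r$, every $x\in\mathcal X_t$ satisfies*

$$\min_{b\in\mathcal A_{r-1}}\psi_b(\mathbf s(x))\le3(r-1)\tag{4}$$

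*and $1\le V(\mathbf s(x))\le D$. Every completed round contains a record.*

*Proof* We first show that (4) implies the other claims. By (1), it gives $V\ge1$. For $s\ge-1$ we have $\ell(s,\eta)\ge\ln\theta-1/\theta-1\ge-2/\theta$. Hence $V\le3r-1+2r/\theta\le D$. In the first instance of (IRES) in the round, $U=1$. Thus $\rho^+\ge1/D$, and the round does not end there.

For $r=1$, (4) is trivial. Assume that it holds for $r$ and that round $r$ is completed. Let $x\in\mathcal X_t$ and $\mathbf s'=\mathbf s(x)$. By Line 4, $U(\mathbf s')<V(\mathbf s')/D\le1$. Therefore some $c\in\mathcal A_r$ has $T_c(\mathbf s')<3r-1$.

Put $\mathbf s=\mathbf s(x^c)$ and $p^b_a=\pi(s_a,\eta^b_a)$. For every $b$, we have $\Psi(\mathbf s)=\psi_b(\mathbf s)+\kappa^{-1}\ln\lambda^c_b$. The entropy of $\lambda^c$ is at most $\kappa$, so averaging gives $\Psi(\mathbf s)\ge\sum_b\lambda_b^c\psi_b(\mathbf s)-1$. It follows that

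$$T_c(\mathbf s')+1\ \ge\ \sum_{a\in\mathcal J}\sum_b\lambda^c_bw^b_a\Big(\ln p^b_a+\frac{s'_a}{p^b_a}-1\Big)\ \ge\ \sum_{a\in\mathcal J}w^c_a\Big(\ln\eta^c_a+\frac{s_a'}{\eta^c_a}-1\Big).$$

In the second inequality, the linear terms agree by (2), and the logarithms compare because a geometric mean is at least the corresponding harmonic mean.

The last sum is at least $\sum_{a\in\mathcal J}w^c_a\ell(s'_a,\eta^c_a)$. In round $r+1$, the only further term of $\psi_c$ is $\ell(s(x,y^c),1)\le s(x,y^c)-1\le0$. Thus $\psi_c(\mathbf s(x))<3r$, which is (4) for $r+1$. ∎

**Lemma 2** *In round $r$, Line 5 is executed at most $K_t(\theta^2/(16r^2))$ times.*

*Proof* Put $\delta=\theta^2/(16r^2)=D^{-2}$ and $\mu=1/(2D)$. Suppose that an iterate $x'$ reaching Line 5 is $\delta$-visible from an earlier iterate $x^c$ of the same round. Write $\mathbf s=\mathbf s(x^c)$ and $\mathbf s'=\mathbf s(x')$. Let $U$ and $\rho$ refer to the instance of (IRES) that produced $x^c$.

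An iterate reaching Line 5 has objective value at least $\mu$ in its own instance. Since $V\ge1$, its numerator is also at least $\mu$. Hence

$$U(\mathbf s)>0,\qquad U(\mathbf s')\ge\mu,\qquad T_c(\mathbf s')-(3r-2)\ge\mu.\tag{5}$$

Consider $\mathbf s^\alpha=(1-\alpha)\mathbf s+\alpha\mathbf s'$, and let dots denote derivatives in $\alpha$. We have $\|\mathbf s'-\mathbf s\|_\infty\le2$, and $1/\pi(\cdot,\eta)$ is bounded by $\theta^{-1}$ and $\theta^{-2}$-Lipschitz. Thus $|\dot\psi_b|\le D/2$, and $\dot\psi_b$ is Lipschitz with $|\ddot\psi_b|\le D^2/4$ almost everywhere. The derivative $\ddot\Psi$ is a weighted mean of the $\ddot\psi_b$ minus $\kappa$ times the corresponding variance of the $\dot\psi_b$. Hence $\ddot\Psi\ge-\kappa D^2/2$.

Choose $\alpha=1/(\kappa D^3)$. Concavity of $U$, Taylor's formula, and (5) give

$$U(\mathbf s^\alpha)\ge(1-\alpha)U(\mathbf s)+\alpha\mu,$$

$$V(\mathbf s^\alpha)\le(1-\alpha)V(\mathbf s)-\alpha\mu+\kappa D^2\alpha^2/4=(1-\alpha)V(\mathbf s)-\alpha\mu/2 .$$

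By visibility, some $x^\alpha\in\mathcal X_t$ has $\mathbf s(x^\alpha)\ge\mathbf s^\alpha-\alpha\delta$ in every coordinate. Both $U$ and $-V$ are nondecreasing and $(D/4)$-Lipschitz in the maximum norm. Since $\delta D/4=\mu/2$,

$$U(\mathbf s(x^\alpha))\ge(1-\alpha)U(\mathbf s)+\alpha\mu/2,\qquad 1\le V(\mathbf s(x^\alpha))\le(1-\alpha)V(\mathbf s).$$

Therefore

$$\rho(x^\alpha)\ge\rho(x^c)+\frac{\alpha\mu}{2D}=\rho(x^c)+\frac1{4\kappa D^5},$$

which contradicts the tolerance in Line 3. ∎

**Lemma 3** *Suppose that $R\ge1$ rounds are completed. Let $x\in\mathcal X_t$ and a restriction function $e$ satisfy $e(y^a)\le s(x,y^a)/\Lambda$ for all records $a$ of these rounds. Then $R\le2N_t(e)$.*

*Proof* Write $s_a=s(x,y^a)>0$ and $e_a=e(y^a)$. By Lemma 1, some $c^*\in\mathcal A_R$ has $\psi_{c^*}(\mathbf s(x))\le3R$. With $p_a=\pi(s_a,\eta^{c^*}_a)\in[\theta,\eta^{c^*}_a]$, we obtain

$$\sum_a\frac{w^{c^*}_ae_a}{\eta^{c^*}_a}\le\frac1\Lambda\sum_a\frac{w^{c^*}_as_a}{p_a}\le\frac{3R+R(1+\ln(1/\theta))}{\Lambda}=\frac R2.\tag{6}$$

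Define a random path backwards through the rounds. From a record $c$ of round $r\ge2$, it moves to $b\in\mathcal A_{r-1}$ with probability $\lambda^c_b$. By (2), $w^c_a$ is the probability that the path starting at $c$ visits $a$.

Call a visited record $a$ *spoiled* if the path contains a record $b$ from a later round with $\eta^b_a\le e_a$. Let $P^c_a$ be the probability that the path starting at $c$ visits $a$ and that $a$ is spoiled. We claim that

$$P^c_a\le e_a\,w^c_a/\eta^c_a.\tag{7}$$

This is a form of Ville's maximal inequality [21]. We prove it by induction on the round of $c$. If $c$ and $a$ belong to the same round, then $P^c_a=0$. Let $c$ belong to a later round. If $\eta^c_a\le e_a$, then $P^c_a\le w^c_a\le e_aw^c_a/\eta^c_a$. Otherwise, the induction hypothesis, the inequality $\pi(\cdot,\eta)\le\eta$, and (2) give

$$P^c_a=\sum_b\lambda^c_bP^b_a\le e_a\sum_b\frac{\lambda^c_bw^b_a}{\eta^b_a}\le\frac{e_aw^c_a}{\eta^c_a}.$$

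By (6) and (7), the path starting at $c^*$ has at most $R/2$ spoiled records in expectation. It visits $R$ records, so some path has at least $R/2$ unspoiled ones.

Let $a$ and $b$ be two of these, with $b$ from the later round. Then $\eta^b_a>e_a\ge\theta$, and (3) yields $s(x^b,y^a)>e_a$. The unspoiled records, in the order of their rounds, therefore form an $e$-chain. ∎

**Theorem 1** *Under Assumptions 1 and 2, let $x^S\in\mathcal X_t$ be any point with $s(x^S,\cdot)\ge\Lambda\theta$. Put*

$$N=N_t\big(s(x^S,\cdot)/\Lambda\big),\qquad K=K_t\Big(\frac{\theta^2}{16(2N+1)^2}\Big).$$

*Then Algorithm 1 returns an SIP-feasible point of $\mathcal X_t$ within $2N+1$ rounds. It uses at most $K(2N+1)$ discretization points, at most $K(2N+1)$ solutions of (LLP), and at most $(K+1)(2N+1)$ solutions of (IRES).*

*Proof* Lemma 3, with $x=x^S$ and $e=s(x^S,\cdot)/\Lambda$, shows that at most $2N$ rounds can be completed. By Lemma 2 and monotonicity of $K_t$, each of the first $2N+1$ rounds solves (LLP) at most $K$ times and (IRES) at most $K+1$ times. The algorithm therefore returns in one of these rounds. Line 6 certifies feasibility. ∎

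The algorithm does not depend on $x^S$, so the bound holds for all such points at once. By monotonicity, it also holds with $N=N_t(e/\Lambda)$ for every admissible restriction function $e\ge\Lambda\theta$. Proposition 2 now gives the following.

**Corollary 1** *Under Assumptions 1–3, let $x^S\in\mathcal X_t$ satisfy $s(x^S,\cdot)\ge8\Lambda\theta$, and let $K$ be as in Theorem 1. Then Algorithm 1 uses at most $C K\Lambda^{n_y}I(x^S)$ discretization points and NLP solutions, where $C$ depends only on $n_y$ and $M$.*

For example, suppose that

$$s(x^S,y)\ge c\,\big(\varepsilon+\operatorname{dist}(y,\mathcal Y^*)^2\big)\tag{8}$$

for a fixed finite set $\mathcal Y^*$ and a constant $c>0$. Then $I(x^S)=O(\log(1/\varepsilon))$. With $\theta=\varepsilon^2$ and small $\varepsilon$, the count is $O(K\log^{n_y+1}(1/\varepsilon))$. If $\mathcal Y^*$ is a compact smooth manifold of dimension $d\ge1$, the count is $O(K\varepsilon^{-d/2}\log^{n_y}(1/\varepsilon))$. No nondegeneracy is required at any other point of $\mathcal X$.

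## 5 Generalizations

### 5.1 Unknown margin and target

The Slater margin $\sigma=\min_ys(x^S,y)$ need not be known. Interleave copies of Algorithm 1 with $\theta=2^{-j}$, $j\ge1$, and give copy $j$ a share of the NLP solutions proportional to $j^{-2}$. Every returned point is feasible, and Theorem 1 applies to a copy with $j=O(\log(2/\sigma))$. This costs a factor $O(\log^2(2/\sigma))$ and gives finite termination whenever $\mathcal X_t$ contains an SIP-Slater point.

The target can be found by bisection, with a limit of $R$ rounds per target and with unsuccessful targets treated as too low. If $R>2N_\infty(s(x^S,\cdot)/\Lambda)$, every target $t\ge f(x^S)$ succeeds. Logarithmically many targets then give a feasible point of value at most $f(x^S)+\varepsilon$. Repeating the search with doubled $R$ removes the need to know $N_\infty$.

An unsuccessful target is not a certified lower bound. For nonconvex problems, lower bounds still come from a separate procedure, such as that of [3] with the lower-level accuracy identified by Harwood et al. [11].

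### 5.2 Certified optimality for convex problems

**Algorithm 2** The inputs are $\theta$, a tolerance $\varepsilon^f>0$, and numbers $LBD\le f^*$ and $UBD>f^*+\varepsilon^f$. Repeat the following while $\Delta=UBD-LBD>\varepsilon^f$.

1. Start Algorithm 1 with $t=LBD+\Delta/2$.
2. Before each round, solve (LBD) on the current discretization to tolerance $\Delta/8$. If the resulting lower bound is at least $LBD+\Delta/8$, assign it to $LBD$ and stop this call.
3. If the call returns a point, store it and assign its objective value to $UBD$.

**Theorem 2** *Let $\mathcal X$, $f$, and all $g(\cdot,y)$ be convex. Let $x^S$ be any $\varepsilon^f$-optimal point with $s(x^S,\cdot)\ge8\Lambda\theta$, and put $N=N_\infty(s(x^S,\cdot)/(8\Lambda))$. If $\Delta_0$ is the initial gap, Algorithm 2 returns a certified $\varepsilon^f$-optimal point after at most $\lceil\log_{8/7}(\Delta_0/\varepsilon^f)\rceil$ calls. Each call uses at most $2N+1$ discretization points and $O(N+1)$ NLP solutions.*

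*Proof* If $\mathcal X_t$ is empty, the first solution of (LBD) stops the call. Otherwise, $K_t(0)=1$, so each round has one iterate.

Suppose that a call completes $2N+1$ rounds and that the next solution of (LBD) does not stop it. That solution provides a point $x^0$ that satisfies all discretized constraints and has $f(x^0)<LBD+\Delta/4$. Also, $f(x^S)\le LBD+2\Delta$. The point $x=(7x^0+x^S)/8$ thus has $f(x)\le LBD+15\Delta/32\le t$. Its slack on the discretization is at least $s(x^S,\cdot)/8$. Lemma 3 gives $2N+1\le2N$, a contradiction.

Each call multiplies the gap by at most $7/8$, and both bounds remain valid. At termination $UBD\le f^*+\varepsilon^f$, so $UBD$ has been updated and is the value of a stored feasible point. ∎

For a convex problem with an SIP-Slater point, (8) holds at an $O(\varepsilon)$-optimal point as soon as one optimal solution has slack at least a positive multiple of $\operatorname{dist}(y,\mathcal Y^*)^2$. It suffices to move that solution a fraction $\varepsilon$ towards the Slater point. Under Assumption 3 and for finite $\mathcal Y^*$, Algorithm 2 then needs $O(\log^{n_y+2}(1/\varepsilon))$ NLP solutions, without uniqueness or a second-order condition in $x$. The same count applies to (SR) with $\varepsilon^f=2\varepsilon$, since its point $x^S$ satisfies (8).

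### 5.3 Multiple constraints

Several semi-infinite constraints are covered by taking the disjoint union of their parameter sets. Restriction functions that are constant on each part are the dedicated restrictions discussed in [6, Sect. 5]. Theorem 1 competes with all admissible choices of this kind and retains finite termination.

## 6 Lower bounds

Consider a deterministic algorithm that knows $\mathcal X$, $\mathcal Y$, and $f$, and accesses $g$ by queries. A query at $y$ reveals the whole function $g(\cdot,y)$, and a query at $x$ reveals the whole function $g(x,\cdot)$. All other computation is free. Algorithm 1 uses at most two queries per solution of (LLP). The following proof uses a resisting oracle in the manner of Nemirovsky and Yudin [15].

**Theorem 3** *Let $\mathcal Y=[0,1]^{n_y}$ and $0<v\le1/4$. Let $s_1,\dots,s_K:\mathcal Y\to(0,1]$ have gradients that are bounded by $M_0$ and $M_0$-Lipschitz. Let $y_{ij}\in\mathcal Y$, for $1\le i\le K$ and $1\le j\le P$, have pairwise distances greater than $\sqrt v$ and satisfy $s_i(y_{ij})\le v$. Then there is a family of SIPs with $f=0$ such that:*

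- *each member satisfies Assumptions 1 and 3 with $M=M_0+O(1)$ and has $K_0(0)\le K$;*
- *each member has a point whose slack function is one of the $s_i$;*
- *every deterministic algorithm that returns a feasible point on all members makes at least $KP$ queries on some member.*

*Proof* Let $B$ be the unit ball of $\mathbb R^{KP+1}$ and $\mathcal X=\{1,\dots,K\}\times B^P$. Put $\beta_{ij}(y)=\beta(2(y-y_{ij})/\sqrt v)$. These functions have disjoint supports. For $x=(i,q_1,\dots,q_P)$, let

$$g(x,y)=-s_i(y)+2v\sum_{j=1}^P\beta_{ij}(y)\,(1-d_{ij}^Tq_j).$$

Each $d_{ij}$ is zero or a unit vector, and for at least one $i$ all $d_{ij}$ are unit vectors. For such an $i$, the choice $q_j=d_{ij}$ has slack $s_i$. The function $g$ is affine on each of the $K$ convex pieces of $\mathcal X$. It takes values in $[-1,1]$, and $v\beta_{ij}$ has a uniformly bounded and Lipschitz gradient. This proves the first two claims.

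For the third, start with all $d_{ij}$ undetermined. Answer a query at $x$ as if all undetermined vectors were zero. When a query at $y$ has $\beta_{ij}(y)>0$ and $d_{ij}$ is undetermined, fix $d_{ij}$ as follows. If it is the last undetermined vector with first index $i$, set it to zero. Otherwise, choose a unit vector orthogonal to the $j$th blocks of all previously queried points $x$. All earlier answers remain correct.

Suppose that the algorithm returns $x=(i,q)$ after fewer than $KP$ queries. Fix the remaining $d_{i'j}$ as unit vectors orthogonal to the $j$th blocks of $x$ and of all queried points. The dimension of $B$ permits this. Some first index still had an undetermined vector, so all of its vectors are unit vectors, and the instance belongs to the family.

For the index $i$ of $x$, either some $d_{ij}$ is zero or some $d_{ij}$ was fixed at the end. In both cases $d_{ij}^Tq_j=0$, and $g(x,y_{ij})\ge-v+2v>0$. The returned point is infeasible. ∎

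Two special cases show that Corollary 1 is sharp up to polylogarithmic factors, for fixed $n_y$ and $M$ and unrestricted $n_x$.

*The factor $I$.* Take $K=1$ and any smooth slack function $s_1$ with minimum $\sigma$. For $v=2^{-i}$ with $i\ge2$, choose a maximal set of points of $\{s_1\le v\}$ with pairwise distances greater than $\sqrt v$. It has at least $I_i(x^S)$ elements, so $I_i(x^S)$ queries are necessary. The sum $I(x^S)$ has at most $1+\log_2(1/\sigma)$ nonzero terms, and its first two terms are bounded by a constant.

*The factor $K$.* Let $K=k^{n_y}$ and $P=m^{n_y}$. Divide $\mathcal Y$ into $K$ equal cubes $Z_i$, and each $Z_i$ into $P$ equal cubes with centers $y_{ij}$. Put $v=(2km)^{-2}$ and

$$s_i(y)=v+\operatorname{dist}(y,Z_i)^2/(2n_y).$$

Then $I_l(x^S)=O(1+(2^{l/2}/k)^{n_y})$ for $2^{-l}\ge v$, and $I_l(x^S)=0$ otherwise. Hence $I(x^S)=O(P+\log K)$, while $KP$ queries are necessary. Taking $P=K$ and using Proposition 2 shows that the factor $K$ in Theorem 1 cannot be replaced by $K^{1-\gamma}$ for any $\gamma>0$.

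## 7 Conclusions

A shared restriction can force a dense discretization even when a near-optimal point has a simple lower-level problem. Individual restrictions can be learned under continuity and a Slater condition alone. Compared with the guarantee of the best restriction function, the price is a logarithmic reduction of the restriction and a factor that measures nonconvexity. The latter is unavoidable for deterministic black-box methods, up to logarithms.

The results count subproblems and discretization points, not the work inside the NLP-solver. The tolerance prescribed for (IRES) is inverse polynomial but very small, and the algorithm has not been tested numerically. It remains open whether $\Lambda$ can be replaced by a constant and whether a comparable bound holds for lower bounding in the nonconvex case.
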